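\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal E}
\newcommand{\Sl}{\mathcal S}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{The reach of group averaging: ferromagnetic stars,\\ bounded-degree ferromagnets and a frustrated star}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi showed that averaging Metropolis dynamics over spin reversal gives polynomial mixing for an Ising star whose leaf interactions have absolute row sums at most $1/2$. We study how far this extends when the group action on $\{-1,+1\}^d$ may be chosen freely. Fix an inverse temperature $\beta>0$. For ferromagnetic leaf interactions with any fixed bound on the row sums, some action of the two-element group gives a spectral gap of order $1/d$, and no group of bounded order improves this order. For the ferromagnet on any bounded-degree graph without isolated vertices, some action of the two-element group gives polynomial mixing. These actions come from a random construction and need not be symmetries or efficiently computable. Both results fail for signed interactions. Let $\kappa_*=0.8335\ldots$ solve $\kappa_*=\tanh(1/\kappa_*)$. For every $\kappa>\kappa_*$ we construct stars with absolute row sums at most $\kappa$ whose dynamics, at a suitable fixed temperature, stays exponentially slow under every action of every group of subexponential order. We also give such examples on bounded-degree graphs.
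\end{abstract}

\section{Introduction and main results}

We ask which Ising models can be made to mix rapidly by averaging Metropolis dynamics over a small group. At fixed temperature, a group of order two suffices for ferromagnetic stars with bounded leaf row sums and for bounded-degree ferromagnets. With signed interactions, a group of exponential order can be necessary, even for a star in which the centre outweighs all other neighbours of each leaf.

Choi \cite{Choi} proved a spectral gap of order at least $1/d$ for the spin-reversal average on a weakly interacting star with $d$ spins. The averaged kernels come from \cite{CW,CLW}, and \cite{CLW} allows actions that do not preserve the target. Involutions tailored to particular models appear in \cite{CHW,Ying}, and partitions with a prescribed number of blocks are optimised in \cite{CLW,Bregman}. Random bijections and matchings are known to accelerate chains with uniform target \cite{CD} and walks on bounded-degree graphs \cite{HSS}. Jumps between states of similar energy go back to \cite{KZW}. First-order transitions are a known obstacle for cluster and tempering algorithms in Potts models \cite{GoreJ,BR}.

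Let $n=d-1$ and $\X=\{-1,+1\}^d$, with sites $0,\ldots,n$. For a symmetric matrix $J$ with zero diagonal, put
\[
 H(x)=-\sum_{i<j}J_{ij}x_ix_j,\qquad
 \pi_\beta(x)=e^{-\beta H(x)}/\Z_\beta .
\]
We use two classes of models.
\begin{itemize}
\item A \emph{$\kappa$-star} has $J_{0i}=1$ and $\sum_{j\ge1}|J_{ij}|\le\kappa$ for all $i\ge1$. The models of \cite{Choi} are the $\frac12$-stars.
\item A \emph{$\Delta$-graph model} has $J_{ij}\in\{0,\pm1\}$, and each site has between $1$ and $\Delta$ neighbours.
\end{itemize}
A model is \emph{ferromagnetic} if all $J_{ij}\ge0$.

The lazy Metropolis kernel $P_\beta$ moves from $x$ to each single-spin flip $y$ with probability $\frac1{2d}\min\{1,\pi_\beta(y)/\pi_\beta(x)\}$ and otherwise holds. Given a partition of $\X$, let $O_x$ be the block of $x$. The Gibbs kernel and the two \emph{averaged kernels} of the partition are
\[
 G(x,y)=\ind_{\{y\in O_x\}}\frac{\pi_\beta(y)}{\pi_\beta(O_x)},\qquad
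 T=GP_\beta G\quad\text{or}\quad T=\tfrac12(P_\beta+G).
\]
The orbits of a group of order $m$ form a partition with blocks of size at most $m$. An action of the two-element group is an involution $\tau$, with blocks $\{x,\tau x\}$. We write $\gap(T)=1-\lambda_2(T)$, and $\tmix(T)$ for the worst-case total-variation mixing time at tolerance $1/4$.

\begin{theorem}\label{thm:fast}
Every ferromagnetic $\kappa$-star or $\Delta$-graph model admits an involution of $\X$, independent of $\beta$, such that both averaged kernels satisfy the following for every $\beta>0$, provided $d\ge d_0$.
\begin{enumerate}
\item For a star, $\gap(T)\ge c/d$ and $\tmix(T)\le Cd^2$.
\item For a graph model, $\gap(T)\ge d^{-C}$ and $\tmix(T)\le d^{C+2}$.
\end{enumerate}
The positive constants $c,C,d_0$ depend only on $\beta$ and on $\kappa$ or $\Delta$.
\end{theorem}

Let $\kappa_*=0.8335\ldots$ be the positive solution of $\kappa_*=\tanh(1/\kappa_*)$.

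\begin{theorem}\label{thm:slow}
Each bound below holds simultaneously for all $m\ge1$, all partitions with blocks of size at most $m$, and both averaged kernels.
\begin{enumerate}
\item For every $\beta>0$, every model in Theorem \ref{thm:fast} and every $\frac12$-star,
\[
 \gap(T)\le C(1+\log m)^2/d,
\]
where $C$ depends only on $\beta$ and on $\kappa$ or $\Delta$.
\item For every $\kappa>\kappa_*$ there are $\beta,c>0$ and, for each large $d$, a $\kappa$-star with
\begin{equation}\label{eq:torpid}
 \gap(T)\le me^{-cd},\qquad \tmix(T)\ge(e^{cd}/m-1)\log2 .
\end{equation}
\item There are $\Delta,\beta,c>0$ and, for infinitely many $d$, a $\Delta$-graph model satisfying \eqref{eq:torpid}.
\end{enumerate}
\end{theorem}

Thus, at fixed $\beta$, the gap and mixing bounds of \cite{Choi} extend to ferromagnetic leaf interactions of any fixed strength, and the order of the gap is optimal among groups of bounded order. The action has to change, since spin reversal can fail once $\kappa>1$ (Remark \ref{rem:flip}). Theorem \ref{thm:fast} also covers boxes and tori of every fixed dimension and bounded-degree expanders, at critical and low temperatures.

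The reason for the dichotomy is that a small block rarely allows a large change of energy in equilibrium. Averaging therefore cannot cross a wide range of improbable energies. We construct an involution that removes every other bottleneck. The main task is then to show that the ferromagnets above have no energy bottleneck, even at bounded resolution:
\begin{equation}\label{eq:window}
 \pi_\beta(|H-t|\le w)\ge\alpha\min\{\pi_\beta(H\le t),\pi_\beta(H\ge t)\}
 \qquad\text{for all }t\in\mathbb R .
\end{equation}
Here $w$ is a constant, $\alpha=cd^{-1/2}$ for stars, and $\alpha=d^{-C}$ for graph models. This is a finite-volume counterpart of the absence of latent heat, which is known for ferromagnets on amenable transitive graphs \cite{Raoufi}. The examples behind \eqref{eq:torpid} are built to have latent heat.

Theorem \ref{thm:fast} is an existence result and gives no new algorithm; these ferromagnets can already be sampled efficiently \cite{GJ}. Its involution need not preserve $H$, and its constants, unlike the gap constants in \cite{Choi}, depend on $\beta$. We do not prove that $\kappa_*$ is the smallest possible constant in Theorem \ref{thm:slow}.

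Section \ref{sec:proofs} first bounds the averaged gaps from above, then constructs the involution and proves \eqref{eq:window}.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Dirichlet forms; the slice sampler}

For a star set $\Delta=1+\kappa$. In both classes $|H|\le\Delta d$, and flipping a site $i\ge1$ changes $H$ by at most $L:=2\Delta$. The \emph{unit edges} are the pairs $\{0,i\}$ in a star and all edges in a graph model. Every site lies on a unit edge. For stars we use, as in \cite{Choi}, the relative spins $z_i=x_0x_i$, so that
\[
 -H=\sum_{i\ge1}z_i+V(z),\qquad V(z)=\sum_{1\le i<j}J_{ij}z_iz_j .
\]
We abbreviate $\pi=\pi_\beta$ and $P=P_\beta$. Constants $c,C>0$ may change from line to line, and depend only on fixed parameters such as $\beta$ and $\Delta$.

For a $\pi$-reversible kernel $R$ let $\D_R(f)=\langle f,(I-R)f\rangle_\pi$, so that $\gap(R)=\inf_f\D_R(f)/\Var_\pi f$. Define
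\[
 A_t=\{H\le t\},\qquad
 W_t(f)=\min_{a\in\mathbb R}\sum_{x\in A_t}(f(x)-a)^2,\qquad
 \nu(dt)=\frac{\beta e^{-\beta t}}{\Z_\beta}\,dt .
\]
Then $\Sl(f):=\int W_t(f)\,\nu(dt)$ is the Dirichlet form of the ideal slice sampler, and
\begin{equation}\label{eq:layer}
 \min\{\pi(x),\pi(y)\}=\int\ind_{\{x,y\in A_t\}}\,\nu(dt).
\end{equation}
Each of $\D_P,\D_G,\Sl$ is a quadratic form $Q$ with $0\le Q(f)\le\|f\|_\pi^2$. Hence
\begin{equation}\label{eq:triangle}
 Q(f)\le2Q(g)+2\|f-g\|_\pi^2 .
\end{equation}
The comparison of Metropolis with slice sampling in the next lemma is well known; see \cite{RU}.

\begin{lemma}\label{lem:forms}
If all blocks have size at most $m$, then
\[
 \tfrac13(\D_P+\D_G)\le\D_T\le3(\D_P+\D_G),\qquad
 \D_P\le\Sl,\qquad \D_G\le2(m-1)\Sl .
\]
\end{lemma}

\begin{proof}
As $G$ is an orthogonal projection, $\D_G(f)=\|f-Gf\|_\pi^2$ and $\D_{GPG}(f)=\D_G(f)+\D_P(Gf)$. The first claim for $GPG$ follows by applying \eqref{eq:triangle} to $f$ and $Gf$ in both orders. For the additive kernel it is immediate.

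Suppose that $k(x,y)\ge0$ is symmetric with row sums at most $r$. Then
\[
 \sum_{\{x,y\}\subset A_t}k(x,y)(f(x)-f(y))^2\le2rW_t(f).
\]
Integrate this using \eqref{eq:layer}. For $P$, take $k=1/(2d)$ on single-spin flips. For $G$, take $k=1$ on distinct states of a block, and use $\pi(x)G(x,y)\le\min\{\pi(x),\pi(y)\}$.
\end{proof}

\subsection{Upper bounds on the averaged spectral gaps}

\begin{prop}\label{prop:var}
The bound in Theorem \ref{thm:slow}(1) holds.
\end{prop}

\begin{proof}
Let $X$ have law $p=\pi(\cdot\mid O)$ for a block $O$. On $O$, the function $\beta H$ equals $-\log p$ plus a constant. Also $\mathbb P(-\log p(X)>\log m+s)\le e^{-s}$ for $s\ge0$. Therefore $\D_G(\beta H)\le\log^2m+2\log m+2$. Choosing $a=\beta t$ in $W_t$ gives $\D_P(\beta H)\le\Sl(\beta H)\le2$. By Lemma \ref{lem:forms},
\[
 \gap(T)\le\frac{3(2+\log m)^2}{\beta^2\Var_\pi H}.
\]
It remains to show $\Var_\pi H\ge cd$.

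In a ferromagnet, the products $x_ix_j$ are nonnegatively correlated by the second Griffiths inequality \cite{FV}. There are at least $d/2$ unit edges. For each, condition on all spins except an endpoint $i\ge1$. This gives
\begin{equation}\label{eq:varH}
 \Var_{\pi_b}H\ge\tfrac d2\sech^2(b\Delta)\qquad(b\ge0).
\end{equation}

For a $\frac12$-star, put $h_i=1+\sum_{j\ge1}J_{ij}z_j\in[\frac12,\frac32]$ and $Y=\sum_i(z_i-\tanh\beta h_i)$. Conditioning the $i$th term on the other relative spins gives
\[
 \E Y=0,\qquad \E[-HY]=\sum_i\E[h_i\sech^2\beta h_i]\ge cd .
\]
A leaf flip changes $Y$ by at most $2+\beta$. The heat-bath chain on $z$ has gap at least $1/(2n)$ by \cite[Lemma 2.3]{Choi}, so $\Var Y\le Cd$. Now apply Cauchy--Schwarz.
\end{proof}

We next produce two phases of equal free energy and different energy. For a vector $v$ with entries in $[-1,1]$, let $\mathsf h(v)$ be the entropy of independent spins with means $v_a$. The starting point is the classical two-sublattice instability of the mean-field antiferromagnet \cite{Garrett}. Its two phases have the same energy, and we perturb it to separate them.

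\begin{lemma}\label{lem:coexist}
Let $\kappa>\kappa_*$. There are $\beta>0$ and a symmetric $3\times3$ matrix $M$ with absolute row sums at most $\kappa$ such that, with
\[
 e(v)=v_1+v_2+v_3+\tfrac12v^{\top}Mv,\qquad \Psi=\mathsf h+\beta e,
\]
the function $\Psi$ has exactly two maximisers $v^\pm$ on $[-1,1]^3$, and $e(v^+)\ne e(v^-)$.
\end{lemma}

\begin{proof}
Fix $\kappa_*<\theta<\min\{\kappa,1\}$ and take
\[
 \tfrac12v^\top Mv=-\theta v_1v_2-\tfrac\theta2v_3^2
 +\epsilon(v_1-v_2)(v_1+v_2-\lambda v_3).
\]
For fixed $\lambda$ and small $\epsilon$, the row sums are at most $\kappa$.

First let $\epsilon=0$ and put $\phi(s)=\tanh(\beta(1-\theta s))$. Maximisers are interior and satisfy
\[
 v_1=\phi(v_2),\qquad v_2=\phi(v_1),\qquad v_3=\phi(v_3).
\]
The decreasing map $\phi$ has a unique fixed point $s_\beta=\tanh u>0$, where $\beta=u/(1-\theta\tanh u)$. The inequality $|\phi'(s_\beta)|>1$ is equivalent to
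\[
 \theta(\tanh u+u\sech^2u)>1 .
\]
At $u=1/\kappa_*$ the left side is $\theta/\kappa_*$, so it holds on a nonempty open set of $\beta$. Let $I$ be a component of that set. Its left endpoint $\beta_1$ is positive, and $|\phi'(s_{\beta_1})|=1$ there.

The increasing map $g=\phi\circ\phi$ has negative Schwarzian derivative, because $\tanh$ does. Equivalently, $(g')^{-1/2}$ is strictly convex. Hence $g'=1$ has at most two solutions and $g$ has at most three fixed points. Any fixed points other than $s_\beta$ form a pair $s_-<s_\beta<s_+$ exchanged by $\phi$. If this pair exists, Rolle's theorem and strict convexity give
\[
 g'(s_\beta)>1>g'(s_\pm).
\]
The pair exists for $\beta\in I$, since $g$ is bounded and $g'(s_\beta)>1$. It does not exist at $\beta_1$. Thus $s_\pm$ are smooth on $I$ and tend to $s_{\beta_1}$ as $\beta\downarrow\beta_1$.

At a critical point, the Hessian of $\Psi$ in $(v_1,v_2)$ has negative diagonal entries, and its determinant has the sign of $1-g'(v_1)$. The $v_3$ part is separate and has negative second derivative. So for $\beta\in I$ the maximisers are exactly $v^\pm=(s_\pm,s_\mp,s_\beta)$, and both are nondegenerate.

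Since $\theta<1$, the map $\phi$ is strictly concave on $[-1,1]$. The midpoint $\bar s$ of $s_\pm$ therefore satisfies $\bar s<\phi(\bar s)$, that is, $\bar s<s_\beta$. Hence $r(\beta):=(s_++s_-)/s_\beta$ is less than $2$ on $I$ and tends to $2$ at $\beta_1$. Choose $\beta_0\in I$ with $r'(\beta_0)\ne0$, and set $\lambda=r(\beta_0)$.

For $(\beta,\epsilon)$ near $(\beta_0,0)$, the points $v^\pm$ continue smoothly to local maximisers, and no other point can be a global maximiser. The difference $\Psi(v^+)-\Psi(v^-)$ vanishes at $\epsilon=0$. It thus equals $\epsilon F(\beta,\epsilon)$ with $F$ smooth, and differentiation in $\epsilon$ gives
\[
 F(\beta,0)=2\beta(s_+-s_-)s_\beta\,(r(\beta)-\lambda).
\]
This has a simple zero at $\beta_0$. For small $\epsilon>0$, the implicit function theorem provides $\beta$ with $F=0$ and $\partial_\beta F\ne0$. Both points are then global maximisers, and $e(v^+)-e(v^-)=\epsilon\,\partial_\beta F\ne0$.
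\end{proof}

\begin{prop}\label{prop:latent}
The gap bounds in Theorem \ref{thm:slow}(2) and (3) hold.
\end{prop}

\begin{proof}
The quantity $W_s(\ind_{A_t})$ is zero for $s\le t$ and at most $|A_t|$ otherwise. Testing with $\ind_{A_t}$ and using Lemma \ref{lem:forms}, we get
\begin{equation}\label{eq:cut}
 \gap(T)\le\frac{12m\,|A_t|e^{-\beta t}}
 {\min\{\sum_{x\in A_t}e^{-\beta H(x)},\ \sum_{x\notin A_t}e^{-\beta H(x)}\}} .
\end{equation}
Take $\beta$ and $M$ from Lemma \ref{lem:coexist}, and let $\bar e$ be the midpoint of $e(v^\pm)$. Then
\begin{equation}\label{eq:dent}
 \max_{e(v)\ge\bar e}\mathsf h(v)+\beta\bar e<\max\Psi ,
\end{equation}
because equality would require a maximiser of $\Psi$ with $e(v)=\bar e$.

\emph{Stars.} Form three groups of $k=\lfloor n/3\rfloor$ leaves. Give distinct leaves in groups $a,b$ the coupling $M_{ab}/k$, and couple any remaining leaves only to the centre. This is a $\kappa$-star. If $v$ lists the group averages of $z$, then $-H=ke(v)+O(1)$. There are $O(k^3)$ values of $v$, each taken by $\exp(k\mathsf h(v)+O(\log k))$ states.

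Put $t=-k\bar e$. By compactness, $|A_t|\le\exp(k\max_{e\ge\bar e}\mathsf h+o(k))$. States near $v^\pm$ show that both sums in \eqref{eq:cut} are at least $\exp(k\max\Psi-o(k))$. Now \eqref{eq:dent} gives $\gap(T)\le me^{-cd}$.

\emph{Graph models.} We replace the centre by a fourth group. For $\tilde v=(v_0,v)\in[-1,1]^4$ and $\gamma>0$, define $\tilde e$ and a symmetric matrix $\widetilde M$ by
\[
 \tilde e(\tilde v)=v_0(v_1+v_2+v_3)+\tfrac12v^\top Mv+\gamma(v_0^2-1)
 =\tfrac12\tilde v^\top\widetilde M\tilde v-\gamma .
\]
As $\gamma\uparrow\infty$ and $\delta\downarrow0$, the compact sets $\{\tilde e\ge\bar e-\delta\}$ decrease to $\{|v_0|=1,\ e(v_0v)\ge\bar e\}$. By \eqref{eq:dent} we can fix $\gamma$ and $0<\delta<|e(v^\pm)-\bar e|$ with
\begin{equation}\label{eq:dent2}
 \max_{\tilde e\ge\bar e-\delta}\mathsf h+\beta\bar e<\max\Psi-\beta\delta .
\end{equation}

Take four groups of $k$ sites, with $k$ even, and a large constant $D$. Whenever $\widetilde M_{ab}\ne0$, join groups $a,b$ by a $\lfloor D|\widetilde M_{ab}|\rfloor$-regular graph, bipartite if $a\ne b$, with couplings $\operatorname{sgn}\widetilde M_{ab}$. For large $k$ we can choose these graphs with all nontrivial eigenvalues $O(\sqrt D)$, by \cite{Friedman} and passage to bipartite double covers. If $\tilde v$ lists the group averages of $x$, then uniformly in $x$,
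\[
 -H(x)=Dk\bigl(\tilde e(\tilde v)+\gamma+O(D^{-1/2})\bigr).
\]
Fix $D$ so that the error term is at most $\delta$. Apply \eqref{eq:cut} at inverse temperature $\beta/D$, with $t=-Dk(\bar e+\gamma)$. All states in $A_t$ have $\tilde e\ge\bar e-\delta$. States near $(1,v^\pm)$ make both sums at least $\exp(k(\max\Psi+\beta\gamma-\beta\delta)-o(k))$. The bound follows from \eqref{eq:dent2}.
\end{proof}

\subsection{An involution that leaves only energy bottlenecks}

For a pair $e=\{x,y\}$ write $(\nabla_ef)^2=(f(x)-f(y))^2$.

\begin{lemma}\label{lem:nested}
There is a graph $\Gamma$ on $\X$ of maximum degree at most $C$ such that
\[
 W_t(f)\le C\sum_{e\in\Gamma,\ e\subset A_t}(\nabla_ef)^2
 \qquad\text{for all }t\text{ and }f,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Number the states $1,\ldots,2^d$ by nondecreasing energy, so that each $A_t$ is an initial segment. Join each $k\ge2$ to its parent $\lfloor k/2\rfloor$. On each set $I_j=\{2^j,\ldots,2^{j+1}-1\}$, $j<d$, add a graph of bounded degree with spectral gap bounded below.

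Suppose $A_t\ne\emptyset$, and let $l$ be maximal with $I_l\subset A_t$. Let $f_j$ be the average of $f$ on $I_j$, and let $\Sigma$ be the sum in the statement. The added graphs and the parent edges give, respectively,
\[
 \sum_{j\le l}\sum_{x\in I_j}(f(x)-f_j)^2\le C\Sigma,\qquad
 \sum_{j<l}2^j(f_{j+1}-f_j)^2\le\Sigma .
\]
Since
\[
 2^{j/2}|f_j-f_l|\le\sum_{i=j}^{l-1}2^{(j-i)/2}\,2^{i/2}|f_{i+1}-f_i|,
\]
Young's convolution inequality gives $\sum_{j\le l}2^j(f_j-f_l)^2\le C\Sigma$. Hence the sum of $(f-f_l)^2$ over $I_0\cup\dots\cup I_l$ is at most $C\Sigma$. Every remaining state of $A_t$ has its parent in $I_l$, and a parent has at most two children. So the same bound holds over $A_t$.
\end{proof}

We now thin $\Gamma$ to a matching. Edge sampling with matrix concentration is the method of spectral sparsification \cite{SS}, which ordinarily needs logarithmic degree. Degree one suffices here because we first smooth $f$ over two spin flips, at a cost controlled by $\D_P$.

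\begin{prop}\label{prop:inv}
There is an involution, depending only on $H$, such that $\Sl\le C(\D_P+\D_G)$ for every $\beta>0$, provided $d\ge d_0$. The constants $C,d_0$ depend only on $\beta$ and $L$.
\end{prop}

\begin{proof}
Split $\Gamma$ into matchings $\Gamma_1,\ldots,\Gamma_q$, with $q$ an absolute constant. Give the states independent uniform labels in $\{1,\ldots,q\}$. Keep an edge $e\in\Gamma_a$ if both ends have label $a$, and let $\xi_e$ be the indicator of this event. The kept edges form a matching, which defines the involution. Within each $\Gamma_a$ the $\xi_e$ are independent with mean $q^{-2}$.

Let $Nf(x)$ be the average of $f$ over the $D=\binom n2$ states obtained by flipping two distinct sites in $\{1,\ldots,n\}$. The matrix $N$ is symmetric and stochastic. For $e=\{x,y\}$ put $u_e=N(\ind_x-\ind_y)$. In the Euclidean norm, $|u_e|^2\le2/D$ and $\|\sum_{e\in\Gamma_a}u_eu_e^\top\|\le2$. Therefore $\|\sum_{e\in\Gamma_a}(u_eu_e^\top)^2\|\le4/D$.

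We use the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}. For independent centred symmetric $k\times k$ matrices with $X_e^2\preceq Y_e^2$, where the $Y_e$ are fixed, it states that
\[
 \mathbb P\Bigl(\lambda_{\max}\bigl(\textstyle\sum_e X_e\bigr)\ge s\Bigr)
 \le k\exp\Bigl(-s^2\big/\bigl(8\|\textstyle\sum_e Y_e^2\|\bigr)\Bigr).
\]
Apply it to $X_e=(q^{-2}-\xi_e)u_eu_e^\top$ for $e\in\Gamma_a$, $e\subset A_t$, with $s=16/\sqrt d$. There are at most $2^d$ nonempty sets $A_t$, so the total failure probability is at most $q4^de^{-8D/d}$. This is less than one for large $d$. Fix labels for which no failure occurs; this choice does not involve $\beta$.

If $e\subset A_t$, then $u_e$ has sum zero and is supported in $A_{t+2L}$. Evaluate the matrix bounds on the restriction of $f$ to $A_{t+2L}$, centred there, and sum over $a$. This gives
\[
 q^{-2}\sum_{e\in\Gamma,\,e\subset A_t}(\nabla_eNf)^2
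 \le\sum_{e\in\Gamma,\,e\subset A_t}\xi_e(\nabla_eNf)^2+qs\,W_{t+2L}(f).
\]
Integrate against $\nu$. A kept pair has $\pi(x)G(x,y)\ge\frac12\min\{\pi(x),\pi(y)\}$, so Lemma \ref{lem:nested} and \eqref{eq:layer} yield
\begin{equation}\label{eq:smoothed}
 \Sl(Nf)\le C\D_G(Nf)+Cd^{-1/2}e^{2\beta L}\Sl(f).
\end{equation}

Write each double flip of $x$ as two single flips, averaging over both orders. All states on these paths have mass at least $e^{-2\beta L}\pi(x)$, and each edge of the cube is used by $O(n)$ paths. Jensen's inequality gives $\|f-Nf\|_\pi^2\le Ce^{2\beta L}\D_P(f)$. Together with \eqref{eq:triangle} and \eqref{eq:smoothed}, this shows
\[
 \Sl(f)\le C\bigl(\D_P(f)+\D_G(f)\bigr)+Cd^{-1/2}\Sl(f).
\]
For $d\ge d_0$ the last term can be absorbed on the left.
\end{proof}

\begin{lemma}\label{lem:shells}
If \eqref{eq:window} holds with $w>0$ and $0<\alpha\le1$, then $\Var_\pi f\le C\alpha^{-2}\Sl(f)$, where $C$ depends only on $\beta$ and $w$.
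\end{lemma}

\begin{proof}
Let $\Lambda_j=\{3wj\le H<3w(j+1)\}$ and $p_j=\pi(\Lambda_j)$. Write $p_{\le j}$, $p_{>j}$ and so on for partial sums. At $t=3w(j+\frac12)$, \eqref{eq:window} gives $p_j\ge\alpha\min\{p_{<j},p_{>j}\}$, and hence $p_j\ge\frac\alpha2\min\{p_{\le j},p_{\ge j}\}$. So the nonempty shells are consecutive, and
\[
 \min\{p_j,p_{j+1}\}\ge\tfrac\alpha2\min\{p_{\le j},p_{>j}\}.
\]
The birth--death chain with stationary law $(p_j)$ and flows $\frac12\min\{p_j,p_{j+1}\}$ thus has conductance at least $\alpha/4$, since on a path it suffices to check half-lines.

Let $f_j$ be the $\pi$-average of $f$ on $\Lambda_j$. Cheeger's inequality \cite[Chapter 13]{LP} gives
\begin{align*}
 \Var_\pi f
 &\le\sum_j\sum_{x\in\Lambda_j}\pi(x)(f(x)-f_j)^2
   +C\alpha^{-2}\sum_j\min\{p_j,p_{j+1}\}(f_{j+1}-f_j)^2\\
 &\le C\alpha^{-2}\sum_j\min_a\sum_{x\in\Lambda_j\cup\Lambda_{j+1}}\pi(x)(f(x)-a)^2 .
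\end{align*}
The $j$th summand is at most $\Z_\beta^{-1}e^{-3w\beta j}W_t(f)$ for every $t\ge3w(j+2)$. It is therefore at most $C\int_{3w(j+2)}^{3w(j+3)}W_t(f)\,\nu(dt)$. Sum over $j$.
\end{proof}

\subsection{Lower bounds on energy windows for ferromagnets}

In this subsection the model is ferromagnetic and $d$ is large. We first reduce \eqref{eq:window} to a statement about medians at other temperatures.

\begin{lemma}\label{lem:median}
There is $B=B(\beta,\Delta)$ with the following property. Let $w\ge L$ and $\alpha_0\le d^{-1/2}$, and suppose that
\begin{equation}\label{eq:median}
 \pi_b(|H-t|\le w)\ge\alpha_0
 \quad\text{for all }b\in[0,B]\text{ and all medians }t\text{ of }H\text{ under }\pi_b .
\end{equation}
Then \eqref{eq:window} holds with $\alpha=c\alpha_0$, where $c=c(\beta,\Delta,w)>0$.
\end{lemma}

\begin{proof}
Put $\epsilon=e^{-\beta L}/8$ and $B=1/\epsilon$. Fix $t\in\mathbb R$.

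Suppose first that $\pi_0(H\ge t)\le\frac12$. Since $H$ is even, we may work in the cube $\{x_0=+1\}$. By Harper's theorem \cite{Harper}, a subset $A$ of the $n$-cube with density at most $\frac12$ has at least $c|A|/\sqrt n$ outside neighbours. For $A=\{H\ge t\}$ these neighbours have energy in $[t-L,t)$, so each is heavier than every state of $A$. Thus $\pi(|H-t|\le w)\ge cd^{-1/2}\pi(H\ge t)$.

Suppose next that $\pi_B(H\le t)\le\frac12$. Since $\pi_B(H>\min H+\epsilon d)\le(2/e)^d<\frac12$, we have $t\le\min H+\epsilon d$. Call a site \emph{excited} if it lies on a unit edge whose spins disagree. By ferromagnetism, a state $x$ has at most $H(x)-\min H$ excited sites. Given $x\in A_t$, flip any of its at least $n-\epsilon d$ unexcited sites $i\ge1$. The result $y$ lies in $A_{t+L}$ and has $\pi(y)\ge e^{-\beta L}\pi(x)$. The site $i$ is excited in $y$, so each $y$ arises at most $\epsilon d+L$ times. Hence
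\[
 \pi(A_{t+L})\ge e^{-\beta L}\frac{n-\epsilon d}{\epsilon d+L}\,\pi(A_t)\ge2\pi(A_t),
\]
which gives $\pi(|H-t|\le w)\ge\pi(H\le t)$.

In the remaining case, the closed sets $\{b:\pi_b(H\ge t)\ge\frac12\}$ and $\{b:\pi_b(H\le t)\ge\frac12\}$ cover $[0,B]$ and both meet it. By connectedness, $t$ is a median under some $\pi_b$ with $b\in[0,B]$. We have $\pi/\pi_b=r(H)$, where $r(s)$ is a constant multiple of $e^{(b-\beta)s}$. As $r$ is monotone, one of $\pi(H\le t)$ and $\pi(H\ge t)$ is at most $r(t)$. On the other hand, \eqref{eq:median} gives $\pi(|H-t|\le w)\ge r(t)e^{-|b-\beta|w}\alpha_0$.
\end{proof}

For stars we obtain \eqref{eq:median} from a zero-free region that does not depend on the degrees of the leaves.

\begin{lemma}\label{lem:complex}
Let $h$ be a complex vector and $K$ a complex symmetric matrix with zero diagonal. Suppose that, for each $i$, the closed disc with centre $h_i$ and radius $2\sum_j|K_{ij}|$ lies in $\{u:\cosh u\ne0,\ |\tanh u|\le2\}$. Then
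\[
 Z=\sum_z\exp\Bigl(\sum_ih_iz_i+\sum_{i<j}K_{ij}z_iz_j\Bigr)\ne0,
\]
and the associated complex means satisfy $|\langle z_i\rangle|\le2$.
\end{lemma}

\begin{proof}
We use induction on the number of spins, starting from the empty system. Delete spin $i$ and replace $h_j$ by $h_j+sK_{ij}$, where $s\in[-1,1]$. The new discs lie inside the old ones, so the new partition function $Z_s$ is nonzero and the new means have modulus at most $2$. Put
\[
 u=h_i+\frac12\int_{-1}^1\sum_jK_{ij}\langle z_j\rangle_s\,ds .
\]
Then $u$ lies in the $i$th disc, and $e^{2u}=e^{2h_i}Z_1/Z_{-1}$. Hence $Z=e^{-h_i}Z_{-1}(1+e^{2u})\ne0$ and $\langle z_i\rangle=\tanh u$.
\end{proof}

\begin{prop}\label{prop:star}
For a ferromagnetic $\kappa$-star and any fixed $B$, \eqref{eq:median} holds with $\alpha_0=d^{-1/2}$ and some $w=w(B,\kappa)\ge L$.
\end{prop}

\begin{proof}
We first find $\delta=\delta(B,\kappa)>0$ such that $\Z_b\ne0$ for all complex $b$ within distance $\delta$ of $[0,B]$. The passage from analyticity in the field to analyticity in the temperature follows Lebowitz and Penrose \cite{LebP}. Define
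\[
 F(b,y)=\sum_zy^{|\{i:z_i=-1\}|}e^{b(V(z)-V(\ind))}=\prod_{j=1}^n(1-y/y_j).
\]
Then $\Z_b=2e^{b(n+V(\ind))}F(b,e^{-2b})$. The power sums $s_k(b)=\sum_jy_j^{-k}$ are entire by Newton's identities, and $\log F=-\sum_{k\ge1}s_k(b)y^k/k$ near $y=0$.

For real $b\ge0$, the Lee--Yang theorem \cite{LY} puts every $y_j$ on the unit circle, so $|s_k(b)|\le n$. For complex $|b|\le2B$, apply Lemma \ref{lem:complex} with $K_{ij}=bJ_{ij}$ and a uniform field $h$ with $\operatorname{Re}h\ge4B\kappa+1$. This is allowed because $|\tanh u|\le\coth1<2$ when $\operatorname{Re}u\ge1$. Writing $y=e^{-2h}$, we get $|y_j|\ge\rho:=e^{-8B\kappa-2}$, and so $|s_k(b)|\le n\rho^{-k}$.

Fix $b_0\in(0,B]$. In each of the upper and lower halves of the disc $|b-b_0|<b_0$, let $\omega(b)$ be the harmonic measure of the semicircle, with $\omega=0$ on the diameter. Subharmonicity of $\log|s_k|$ gives
\[
 |s_k(b)|\le n\rho^{-k\omega(b)} .
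\]
Thus the series for $\log F$ converges, and $F(b,y)\ne0$, when $|y|<\rho^{\omega(b)}$. As $b\to b_0$ we have $\omega(b)\to0$ and $|e^{-2b}|\to e^{-2b_0}<1$. So $\Z_b\ne0$ on a disc about $b_0$ whose radius depends only on $b_0,B,\kappa$.

Near zero, Lemma \ref{lem:complex} applies directly when $|b|(1+2\kappa)\le3/4$, since $|\tanh u|\le1$ for $|\operatorname{Im}u|\le3/4$. Compactness of $[0,B]$ now provides $\delta$.

Fix $b\in[0,B]$, and let $\mu,\sigma^2$ be the mean and variance of $H$ under $\pi_b$. The function $\psi(s)=\log(\Z_{b-s}/\Z_b)$ is analytic for $|s|<\delta$, with $\psi(0)=0$ and $\operatorname{Re}\psi\le\delta\Delta d$. The Borel--Carath\'eodory and Cauchy inequalities give $\sigma^2\le Cd$ and
\[
 \psi(s)=\mu s+\sigma^2s^2/2+O(d|s|^3)\qquad(|s|\le\delta/4).
\]
Also $\sigma^2\ge cd$ by \eqref{eq:varH}. For real $s$ with $|s|$ at most a small constant $s_0$, it follows that
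\[
 \bigl|\E_{\pi_b}e^{is(H-\mu)}-e^{-\sigma^2s^2/2}\bigr|\le Cd|s|^3e^{-\sigma^2s^2/4}.
\]
By Esseen's smoothing inequality \cite[Chapter XVI]{Feller}, the distribution function of $H$ differs from that of $\mathcal N(\mu,\sigma^2)$ by at most
\[
 Cd\int_{-s_0}^{s_0}s^2e^{-\sigma^2s^2/4}\,ds+\frac C{\sigma s_0}\le\frac C{\sqrt d}.
\]
Every median $t$ is therefore within $C$ of $\mu$. For fixed $w$ and large $d$ we obtain $\pi_b(|H-t|\le w)\ge(cw-C)/\sqrt d$, with $c,C$ independent of $w$. Take $w$ large.
\end{proof}

Graph models can have critical points, so no such zero-free region is available. We use the random-cluster model to find mass within $O(\sqrt{d\log d})$ of the median, and conditional independence to refine the scale.

\begin{prop}\label{prop:graph}
For a ferromagnetic $\Delta$-graph model and any fixed $B$, \eqref{eq:median} holds with $\alpha_0=d^{-C}$, where $C\ge1$ and $w\ge L$ depend only on $B$ and $\Delta$.
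\end{prop}

\begin{proof}
Let $t$ be a median under $\pi_b$. Suppose first that $b\le1/(2\Delta)$. The Dobrushin influences then have row sums at most $\frac12$, so the heat-bath chain has gap at least $1/(2d)$ \cite[Theorem 2.1]{Wu}. Either $\pi_b(H=t)\ge\frac14$, or $A_t$ and its complement both have mass at least $\frac14$. In the second case the stationary flow out of $A_t$ is at least $c/d$, and it starts in $\{|H-t|\le L\}$. This settles small $b$.

Now let $1/(2\Delta)\le b\le B$, and let $E$ be the edge set.

\emph{Coarse scale.} Given $x\sim\pi_b$, open each edge with equal spins independently with probability $p=1-e^{-2b}$. The open set $\eta$ has the random-cluster law with parameters $(p,2)$ \cite{ES}. Guo and Jerrum \cite{GJ} proved that the lazy single-edge Metropolis chain for this law has gap at least $d^{-C_0}$ on every graph, with $C_0$ absolute.

Put $\widehat H=|E|-2|\eta|/p$, so that $\E[\widehat H\mid x]=H(x)$. Let $r=C_1\sqrt{d\log d}$. For large $C_1$, Hoeffding's inequality gives
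\begin{equation}\label{eq:hoeff}
 \mathbb P(|\widehat H-H|>r)\le d^{-C_0-1}.
\end{equation}
We claim that
\begin{equation}\label{eq:coarse}
 \pi_b(|H-t|\le2r)\ge cd^{-C_0}.
\end{equation}
This is clear if $\pi_b(|H-t|\le r)\ge\frac14$. Otherwise $\{H<t-r\}$ and $\{H>t+r\}$ each have mass at least $\frac14$. By \eqref{eq:hoeff}, the event $\{\widehat H\le t\}$ and its complement each have probability at least $\frac15$. The flow between them under the single-edge chain is then at least $d^{-C_0}/25$. One step changes $\widehat H$ by at most $2/p\le r$, so $\mathbb P(|\widehat H-t|\le r)\ge d^{-C_0}/25$. With \eqref{eq:hoeff}, this proves \eqref{eq:coarse}.

\emph{Bounded scale.} Choose a set $I$ of at least $d/(\Delta^2+1)$ sites at mutual distance at least three. Given the spins outside $I$, the spins in $I$ are independent, and
\[
 H=\text{constant}-\sum_{i\in I}h_ix_i,\qquad h_i=\sum_jJ_{ij}x_j\in\mathbb Z\cap[-\Delta,\Delta].
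\]
Let $\mu$ be the conditional mean of $H$. Taking $C_1$ large enough, Hoeffding's inequality also gives $\pi_b(|H-\mu|>r)\le d^{-C_0-1}$.

The neighbourhoods of the sites in $I$ are nonempty and disjoint. Each is entirely $+1$ with conditional probability at least $c$, given all other spins. So at least $cd$ of the $h_i$ are nonzero, except with probability $e^{-cd}$. By \eqref{eq:coarse}, with probability at least $cd^{-C_0}$ the outside spins have this property and also satisfy $|\mu-t|\le3r$. Fix such outside spins.

Let $\psi(s)=\log\E e^{s(H-\mu)}\ge0$, computed under the conditional law. After tilting by $e^{sH}$ with $|s|\le1$, the spins in $I$ remain independent, with bounded fields $(b-s)h_i$. Hence $cd\le\psi''(s)\le Cd$. There is thus $s$ with $|s|\le Cr/d$ and $\psi'(s)=t-\mu$.

Under this tilt, $H$ has mean $t$ and variance of order $d$, and its summands are bounded. The Berry--Esseen theorem gives $\{|H-t|\le w\}$ tilted probability at least $d^{-1/2}$, for a large constant $w$. Its untilted conditional probability is at least
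\[
 e^{\psi(s)-|s|(3r+w)}d^{-1/2}\ge e^{-Cr^2/d}d^{-1/2}\ge d^{-C}.
\]
Averaging over the outside spins completes the proof.
\end{proof}

\subsection{Mixing times and completion of the proofs}

Both averaged kernels are reversible and positive semidefinite, and they have positive gap by Lemma \ref{lem:forms}. Since $\log(1/\min_x\pi(x))\le(\log2+2\beta\Delta)d$, the standard estimates in \cite[Chapter 12]{LP} give
\begin{equation}\label{eq:mix}
 \bigl(\gap(T)^{-1}-1\bigr)\log2\le\tmix(T)\le Cd/\gap(T).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Take the involution of Proposition \ref{prop:inv}. Lemma \ref{lem:median}, with Proposition \ref{prop:star} or \ref{prop:graph}, gives \eqref{eq:window} with $\alpha=cd^{-1/2}$ for stars and $\alpha=d^{-C}$ for graph models. Lemma \ref{lem:shells}, Proposition \ref{prop:inv} and Lemma \ref{lem:forms} then give
\[
 \Var_\pi f\le C\alpha^{-2}\Sl(f)\le C\alpha^{-2}\D_T(f).
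\]
Thus $\gap(T)\ge c\alpha^2$, and \eqref{eq:mix} bounds the mixing time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Combine Propositions \ref{prop:var} and \ref{prop:latent} with \eqref{eq:mix}.
\end{proof}

\begin{remark}\label{rem:flip}
For $\kappa>1$, spin reversal cannot serve as the involution in Theorem \ref{thm:fast}(1). Let $n$ be even, split the leaves into halves, and put $J_{ij}=2\kappa/n$ within each half. Let $z^*$ be $+1$ on one half and $-1$ on the other. At Hamming distance $k\le k_0:=\lfloor(\kappa-1)n/(4\kappa)\rfloor$ from $\pm z^*$,
\[
 H(z)-H(z^*)\ge2k(\kappa-1-2\kappa k/n)\ge(\kappa-1)k .
\]
Let $A$ consist of the states whose relative spins lie within distance $k_0$ of $\pm z^*$. It is closed under spin reversal and under flipping the centre. Since $H(z^*)=\min H+n$, we have
\[
 \pi(A)\le2^de^{-\beta n},\qquad \D_G(\ind_A)=0,\qquad
 \D_P(\ind_A)\le2^de^{-\beta(\kappa-1)k_0}\pi(A).
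\]
By Lemma \ref{lem:forms}, both spin-reversal averages have exponentially small gap for large fixed $\beta$.
\end{remark}

\end{document}
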